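# Exact Transfer Exponents for Joint Embedding Losses with Different Fourth-Moment Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

On unit-norm features, the theory-friendly versions of VICReg, Barlow Twins and the Spectral Contrastive loss differ only in the fourth-moment term that contrasts random pairs. The existing unified transfer bound treats this difference as an additive correction. We ask whether it changes what a nearly optimal pretext loss guarantees downstream. We place the three losses in a one-parameter family. For every member, every weighting of its two terms and every spectral gap of the augmentations, we determine the best exponent $\alpha$ for which the top-1 error of a linear classifier is $O(\text{excess pretext loss}^{\alpha})$. The exponent has a closed form, and it separates the losses. VICReg has a positive exponent at every weighting. Barlow Twins is a consistent surrogate if and only if the ratio of contrastive to invariance weight is at most the number of classes. At equality, which is the previously recommended ratio, it admits no polynomial transfer bound. Extending the family beyond VICReg gives losses whose exponent is arbitrarily close to one.

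**Keywords:** Self-supervised learning, joint embedding losses, surrogate losses, transfer bounds

## 1. Introduction

Self-supervised learning (SSL) trains a representation on a pretext loss and then fits a linear classifier on top of it. A guarantee for this pipeline needs a transfer bound, which converts pretext performance into downstream performance.

Wasserer et al. (2026) prove such a bound for unit-norm versions of VICReg (Bardes et al., 2022), Barlow Twins (BT; Zbontar et al., 2021) and the Spectral Contrastive loss (SCL; HaoChen et al., 2021). They write each loss as an invariance term with weight $\beta$ plus a fourth-moment contrastive term with weight $\lambda$. For $C$ classes, their analysis recommends the *SL-ratio* $\lambda/\beta=C$. The contrastive term of BT differs from the other two by a quantity $\zeta$, which is added to the bound. They suggest exploring further fourth-moment terms.

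This raises the question we study: **does the choice of fourth-moment term change how well minimizing the pretext loss solves the downstream task?**

Existing results do not decide this. Bounds based on the mean classifier (Arora et al., 2019) handle augmentations through an additional term that depends on both the labels and the representation (Wang et al., 2022; van Elst and Ghoshdastidar, 2025; Wasserer et al., 2026; Wang et al., 2026). That term need not vanish at a pretext minimizer. Spectral analyses describe minimizers through eigenfunctions of the augmentation graph (HaoChen et al., 2021; Balestriero and LeCun, 2022; Luthra et al., 2026), and HaoChen et al. obtain a bound that is linear in the excess pretext loss. These analyses concern unconstrained or whitened features. As we show, the linear rate can fail on the unit sphere. Li et al. (2026) prove a calibration inequality for contrastive learning whose downstream task is retrieval. Table 1 compares these results.

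| | Features | Downstream criterion | Form of the bound |
|---|---|---|---|
| HaoChen et al. (2021) | unconstrained | top-1 error | linear in the excess loss, given an eigengap |
| Wasserer et al. (2026) | unit norm | squared loss | pretext loss + label-dependent term |
| Wang et al. (2026) | bounded norm | induced supervised loss | pretext loss + label-dependent term |
| Li et al. (2026) | general scores | retrieval | square root of the excess loss |
| This work | unit norm | top-1 error | optimal power of the excess loss |

*Table 1: Transfer bounds for contrastive and joint embedding losses.*

**Contribution.** We answer the question for label-preserving augmentations with a spectral gap in each class.

- We introduce a *family of fourth-moment terms* that contains those of BT, VICReg and SCL.
- We determine the *exact transfer exponent* throughout this family. The upper bound attains it with a constant independent of the dimension and the number of classes.
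- We show that the *SL-ratio is the consistency threshold of BT*. VICReg and SCL have no such threshold.
- We obtain *losses with a strictly better exponent than VICReg* whenever the latter is below one, together with a squared-loss bound that has no label-dependent term.

## 2. Preliminaries

We first describe the data and the two tasks, and then define the quantity to be determined.

**Data and Augmentations.** An *instance* consists of a distribution of anchors $\bar x$, an augmentation kernel $\mathcal A(\cdot\mid\bar x)$ on a measurable space $\mathcal X$ of views, and labels in $[C]$. The class prior is uniform, and the label $y(x)$ of a view equals that of its anchor almost surely. A positive pair $(x,x^+)$ consists of two independent views of one anchor.

Inner products and norms of functions refer to $L^2$ of the distribution of a view, and are summed over coordinates for vector-valued functions. Define
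$$Tg(x)=\mathbb E[g(x^+)\mid x],\qquad L=I-T .$$
The operator $T$ is self-adjoint, satisfies $0\preceq T\preceq I$, and acts on each class separately. We call an instance *$\gamma$-connected* if $\langle g,Lg\rangle\ge\gamma\|g\|^2$ whenever $g$ has mean zero on each class. Each class of such an instance is itself a $\gamma$-connected instance with $C=1$. We write $\mathbb E_c$ for expectation within class $c$.

**Pretext Task.** A *representation* is a measurable map $f:\mathcal X\to\mathbb S^{d-1}$, for any finite $d$. For a pretext loss $\mathcal L$, its excess loss is
$$\Delta(f)=\mathcal L(f)-\inf_{f'}\mathcal L(f'),$$
where the infimum runs over representations of all dimensions.

**Downstream Task.** A linear classifier $W\in\mathbb R^{C\times d}$ predicts the smallest index that maximizes $[Wf(x)]_c$. We denote by $\operatorname{err}(f)$ the infimum over $W$ of its error probability on a random view. The squared loss is $\mathcal L_{\rm SL}(f,W)=\mathbb E\|Wf(x)-e_{y(x)}\|^2$, where $e_c$ is the $c$-th standard basis vector.

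The next definition follows the calibration theory of supervised surrogate losses (Bartlett et al., 2006).

**Definition 1 (Transfer exponent)** *Fix $C$, $\gamma$ and a pretext loss. Let $\mathcal E(\delta)$ be the supremum of $\operatorname{err}(f)$ over all $\gamma$-connected instances with $C$ classes and all $f$ with $\Delta(f)\le\delta$. The loss is* consistent *if $\mathcal E(\delta)\to0$ as $\delta\to0$. Its* transfer exponent *is the supremum of all $\alpha\ge0$ with $\mathcal E(\delta)=O(\delta^\alpha)$.*

## 3. Transfer Analysis across Fourth-Moment Terms

We proceed in three steps. We define the family of losses, state its transfer exponents, and present the structural results behind them.

### 3.1. A Family of Pretext Losses

For $\tau\ge-1$ and $r>0$, let
$$S_\tau(f)=(1+\tau)\,\mathbb E\big[f(x)f(x)^\top\big]-\tau\,\mathbb E\big[f(x)f(x^+)^\top\big],$$
$$\mathcal L(f)=-2\,\mathbb E\big[f(x)^\top f(x^+)\big]+rC\,\|S_\tau(f)\|_F^2. \tag{1}$$

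**Remark 2** *Divide the population losses of Wasserer et al. (2026, Proposition 10) by $\beta$ and drop their additive constants. The result is Equation 1 with $r=\lambda/(\beta C)$, where $\tau=0$ gives VICReg and SCL, and $\tau=-1$ gives BT. We use these names for these variants. The SL-ratio is $r=1$, and $\zeta=\|S_0\|_F^2-\|S_{-1}\|_F^2$.*

### 3.2. Exact Transfer Exponents

For $\gamma\in(0,1)$ and $t\ge0$, put
$$\omega(t)=\operatorname{arcosh}\sqrt{\frac{1+t}{1-\gamma}} .$$

**Theorem 3 (Transfer exponents)** *Let $C\ge2$, $\gamma\in(0,1)$, $r>0$ and $\tau\ge-1$. The loss in Equation 1 satisfies the following.*

*(a) If $r\le\gamma$, its transfer exponent is $\alpha=1$.*

*(b) If $r>\gamma$ and $1+r\tau>0$, its transfer exponent is*
$$\alpha=\frac{\omega(0)}{\omega\!\left(\frac{r}{1+r\tau}\right)}\in(0,1).$$

*(c) If $1+r\tau=0$, it is consistent, but its transfer exponent is $0$.*

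*(d) If $1+r\tau<0$, it is inconsistent. On some finite $\gamma$-connected instance, an exact minimizer has $\operatorname{err}(f)>0$.*

*In cases (a) and (b), every representation on every $\gamma$-connected instance satisfies*
$$\operatorname{err}(f)\le A\,\Delta(f)^{\alpha},$$
*where $A$ depends only on $r$, $\tau$ and $\gamma$.*

**Proof** The upper bounds are proved in Appendix D, and the lower bounds in Appendices E and F. ■

Table 2 specializes the theorem. At the SL-ratio with $\gamma=0.1$, the exponent is $0$ for BT, about $0.34$ for VICReg, and about $0.72$ for $\tau=9$. For every $r>\gamma$, the exponent in (b) increases strictly with $\tau$ and tends to $1$.

| | $r\le\gamma$ | $\gamma<r<1$ | $r=1$ (SL-ratio) | $r>1$ |
|---|---|---|---|---|
| BT | $1$ | $\omega(0)/\omega(\frac r{1-r})$ | $0$, consistent | inconsistent |
| VICReg, SCL | $1$ | $\omega(0)/\omega(r)$ | $\omega(0)/\omega(1)$ | $\omega(0)/\omega(r)$ |

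*Table 2: Transfer exponents of the three established losses.*

### 3.3. Structure of the Minimizers

Define the operators
$$Q=I+\tau L\succeq T,\qquad K_fg=C\,f^\top\mathbb E[fg].$$
The entries of $S_\tau(f)$ are $\langle f_i,Qf_j\rangle$. We identify a bounded function with multiplication by it.

The first lemma adapts the optimality conditions of the weighted nearest correlation matrix problem (Higham, 2002).

**Lemma 4 (Optimality certificate)** *Let $f^*$ be a representation and $K^*=K_{f^*}$. Call a bounded function $U$ a* certificate *for $f^*$ if*
$$N=L-U+rQK^*Q$$
*is positive semidefinite and annihilates every coordinate of $f^*$. In that case $f^*$ is a minimizer, and every $f$ satisfies*
$$\Delta(f)=\frac rC\big\|Q^{1/2}(K_f-K^*)Q^{1/2}\big\|_{\rm HS}^2+2\langle f,Nf\rangle. \tag{2}$$
*If $\mathcal X$ is finite, minimizers exist and all have certificates. Certified minimizers of the individual classes, placed in orthogonal subspaces, form a certified minimizer of the whole instance.*

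**Proof** See Appendix A. ■

Each class of a minimizer has a strictly positive coordinate, which will serve as the score of that class. Put $\kappa_0=\gamma/(r+\gamma)$.

**Lemma 5 (Positive coordinate)** *Let $1+r\tau\ge0$, and let $f^*$ be a minimizer with certificate $U$ on a finite $\gamma$-connected instance with $C=1$. After an orthogonal transformation, $f^*$ has a coordinate $\phi$ such that, with $\kappa=\langle\phi,Q\phi\rangle$,*
$$0<\phi\le1,\qquad \kappa_0\le\kappa\le\mathbb E\phi,\qquad K^*Q\phi=\kappa\phi,$$
$$U\ge0,\qquad (1+r\kappa\tau)L\phi=(U-r\kappa)\phi. \tag{3}$$

**Proof** See Appendix B. ■

If $1+r\tau>0$, Equation 3 gives $T\phi\le(1+t)\phi$ with $t=r/(1+r\tau)$. This is how the fourth-moment term enters the exponent: it limits how quickly the score can decay along a chain of augmentations. The next lemma converts this limit into a bound on the mass of views with a small score.

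**Lemma 6 (Lower tail)** *On a finite $\gamma$-connected instance with $C=1$, let $0<\psi\le1$, $\mathbb E\psi\ge\kappa_0$ and $T\psi\le(1+t)\psi$ for some $t>0$. Then, for all $u>0$,*
$$\mathbb P(\psi\le u)\le A\,u^{2a},\qquad a=\frac{\omega(0)}{\omega(t)-\omega(0)},$$
*where $A$ depends only on $t$, $\gamma$ and $\kappa_0$.*

**Proof sketch.** We test the inequality against truncated negative powers, in the manner of Moser (1961). Tail estimates from a spectral gap are classical (Aida and Stroock, 1994; Li and Wang, 2001). To reach the exact exponent, we pass to the walk between views and anchors and use a tangent-line inequality on each of its edges. Details are in Appendix C.

The same structure controls the squared loss, with explicit constants.

**Proposition 7 (Transfer bound for the squared loss)** *For $\tau\ge0$, every representation on a $\gamma$-connected instance satisfies*
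$$\inf_W\sqrt{\mathcal L_{\rm SL}(f,W)}\le\sqrt{\frac{r}{\gamma(1+\tau\gamma)}}+\sqrt{\frac{(1+r/\gamma)^3}{r}\,\Delta(f)} .$$

**Proof** See Appendix G. ■

## 4. Discussion and Future Work

The fourth-moment term determines both whether a joint embedding loss is consistent and how quickly its excess transfers. We close with consequences and limitations.

**Choice of the ratio.** For BT, the SL-ratio is the largest consistent ratio, and every smaller one has a polynomial bound. In case (b), the exponent depends on the hyperparameters only through $1/r+\tau$. Hence, for $\gamma<r<1$, BT at ratio $r$ matches VICReg at ratio $r/(1-r)$. Wasserer et al. (2026) observe that the best hyperparameters for BT are shifted. Our results are worst-case statements, and we have not tested whether they explain that observation.

**Loss function design.** Increasing $\tau$ improves the exponent and the first term of Proposition 7. However, the range of the loss grows quadratically in $\tau$, which weakens pretext bounds based on bounded differences. The best $\tau$ for a given sample size remains open.

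**PAC-Bayesian certificates.** In cases (a) and (b), Jensen's inequality gives $\mathbb E\operatorname{err}(f)\le A(\mathbb E\Delta(f))^\alpha$ for any posterior over representations. A pretext certificate therefore yields a top-1 guarantee, given $\gamma$ and a lower bound on the optimal loss. For $r\le\gamma$, the optimal loss is $r-2$, attained by the one-hot representation.

**Assumptions.** We assume a uniform prior and label-preserving augmentations, and we measure errors on augmented views. The excess loss includes any approximation error due to a restricted architecture or dimension. We do not determine the subpolynomial rate in case (c).

## Appendix A. Proof of Lemma 4

In operator form,
$$C\mathcal L(f)=r\operatorname{Tr}(QK_fQK_f)-2\operatorname{Tr}(TK_f).$$
With $E=K_f-K^*$, expansion gives
$$C\big(\mathcal L(f)-\mathcal L(f^*)\big)=r\|Q^{1/2}EQ^{1/2}\|_{\rm HS}^2+2\operatorname{Tr}\big((N+U-1)E\big).$$
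Both representations have unit norm, so $\operatorname{Tr}((U-1)E)=0$. Moreover, $NK^*=0$ and $\operatorname{Tr}(NK_f)=C\langle f,Nf\rangle$. This proves optimality and Equation 2.

For finite $\mathcal X$, discard views of probability zero. The Gram matrices of representations are exactly the positive semidefinite matrices with unit diagonal. This set is compact and contains the identity, and the loss is convex on it. Minimizers therefore exist and, by Slater's condition, satisfy the Karush–Kuhn–Tucker conditions. These say that $rQK^*Q-T$ plus some diagonal operator is positive semidefinite and annihilates $K^*$. Writing the diagonal operator as $1-U$ gives a certificate.

If the classes occupy orthogonal subspaces, then $K^*$ and $N$ are the direct sums of their counterparts on the classes. This proves the last claim. ■

For $f$ and $f^*$ of equal dimension, $\|K_f-K^*\|_{\rm HS}\le2C\|f-f^*\|$. Equation 2 and $Nf^*=0$ then give
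$$\Delta(f)\le\big(4rC\|Q\|^2+2\|N\|\big)\,\|f-f^*\|^2. \tag{4}$$

## Appendix B. Proof of Lemma 5

Choose coordinates $\phi_1,\phi_2,\dots$ of $f^*$ in which $S_\tau(f^*)$ is diagonal, with entries $\kappa_1\ge\kappa_2\ge\dots\ge0$. Put $\phi=\phi_1$ and $\kappa=\kappa_1$. Then $K^*Q\phi_i=\kappa_i\phi_i$, so $N\phi_i=0$ reads
$$(1+r\kappa_i\tau)L\phi_i=(U-r\kappa_i)\phi_i. \tag{5}$$
The largest eigenvalue of $Q^{1/2}K^*Q^{1/2}$ is $\kappa$. Hence $QK^*Q\preceq\kappa Q$, and
$$M:=(1+r\kappa\tau)L+r\kappa-U\succeq N\succeq0,\qquad M\phi=0 .$$

**Lower bound on $\kappa$.** Testing $M$ on the constant function gives $\mathbb EU\le r\kappa$. Since $Q1=1$, we also have $\|\mathbb Ef^*\|^2=\langle1,QK^*Q1\rangle\le\kappa$. Finally, $\langle f^*,Nf^*\rangle=0$ implies
$$\mathbb EU\ge\langle f^*,Lf^*\rangle\ge\gamma\big(1-\|\mathbb Ef^*\|^2\big)\ge\gamma(1-\kappa).$$
Thus $\kappa\ge\kappa_0$. In particular, $\phi\ne0$.

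**Positivity.** If $\tau<0$, then $\kappa=\|\phi\|^2+\tau\langle\phi,L\phi\rangle\le1$. Equality forces $\phi\equiv\pm1$ and $U=r$, and then all claims hold. In every remaining case, $1+r\kappa_i\tau>0$ for all $i$.

The matrix $M$ then has nonpositive off-diagonal entries and is irreducible by connectivity. By the Perron–Frobenius theorem, its kernel is spanned by a strictly positive function. We may therefore take $\phi>0$.

At each view, Equation 5 gives
$$\sum_i\phi_i^2\,\frac{U-r\kappa_i}{1+r\kappa_i\tau}=\sum_i\phi_iL\phi_i=1-f^{*\top}Tf^*\ge0 .$$
This forces $U\ge0$.

**Upper bound on $\kappa$.** We have $Q\phi\ge0$. For $\tau\le0$, this follows from $Q=(1+\tau)I-\tau T$. For $\tau>0$, it follows from $Q\phi=\phi(1+\tau U)/(1+r\kappa\tau)$. As $\phi\le1$, we conclude that $\kappa=\langle\phi,Q\phi\rangle\le\langle1,Q\phi\rangle=\mathbb E\phi$. ■

## Appendix C. Proof of Lemma 6

Put $b=\sqrt{1+t}$, $\sigma=\sqrt{1-\gamma}$ and $m=\omega(t)/\omega(0)=1+1/a$. All constants in this appendix depend only on $t$, $\gamma$ and $\kappa_0$.

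**The walk between views and anchors.** Let $(Z,Z')$ equal $(x,\bar x)$ or $(\bar x,x)$, each with probability $1/2$. This pair is exchangeable. For a function $G$ on the disjoint union of views and anchors, abbreviate $G=G(Z)$ and $G'=G(Z')$.

Connectivity says that $\operatorname{Var}(\mathbb E[g(x)\mid\bar x])\le\sigma^2\operatorname{Var}g(x)$. So a function of the view and a function of its anchor have correlation at most $\sigma$. The product of their means is at most the square of the average of their means. Together these facts give
$$\mathbb E[GG']\le\sigma\,\mathbb EG^2+(1-\sigma)(\mathbb EG)^2. \tag{6}$$

Define $\Phi=\psi$ on views and $\Phi(\bar x)=\mathbb E[\psi(x)\mid\bar x]/b$ on anchors. Then $\Phi\le1$, $\Phi$ is bounded away from zero, and
$$\mathbb E[\Phi'\mid Z]\le b\,\Phi. \tag{7}$$
Let $Y=\Phi^{-a}\ge1$ and $\chi(z)=\mathbb E\min(Y,z)$.

**A tangent-line inequality.** The function $X\mapsto\cosh(m\operatorname{arcosh}X)$ is strictly convex on $[1,\infty)$, since its derivative at $X=\cosh v$ is the strictly increasing function $m\sinh(mv)/\sinh v$. At $X=1/\sigma$, its value is $b/\sigma$ and its slope is
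$$B=\frac{m\sinh\omega(t)}{\sinh\omega(0)}>\frac{\cosh\omega(t)}{\cosh\omega(0)}=b .$$
Consequently,
$$\Gamma_0(v):=\cosh(mv)-B\cosh v+\frac{B-b}{\sigma}\ge0\quad(v\ge0),\qquad\Gamma_0(0)>0 .$$

Fix $z>0$ and set
$$G=\min(Y,z),\qquad v=|\log(G/G')|,\qquad w=|\log(\Phi'/\Phi)| .$$
Then $v\le aw$, so $v+w\ge mv$ and
$$\Gamma:=\Gamma_0(v)+\cosh(v+w)-\cosh(mv)\ge0 .$$
Since $G$ is a nonincreasing function of $\Phi$, exchangeability gives
$$\mathbb E[GG'\cosh(v+w)]=\mathbb E[G^2\Phi'/\Phi],\qquad \mathbb E[GG'\cosh v]=\mathbb EG^2 .$$
Equations 7 and 6 now yield
$$\mathbb E[GG'\Gamma]\le(B-b)\Big(\frac{\mathbb E[GG']}{\sigma}-\mathbb EG^2\Big)\le\frac{(B-b)(1-\sigma)}{\sigma}\,\chi(z)^2. \tag{8}$$

Consider the event $Y\ge e^az$. If $Y'\ge z$, then $v=0$ and $GG'\Gamma\ge z^2\Gamma_0(0)$. If $Y'<z$, then $aw\ge a+v$, so $v+w\ge mv+1$ and
$$GG'\Gamma\ge z^2e^{-v}(\cosh1-1)\cosh(mv)\ge z^2/4 .$$
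Inserting these bounds in Equation 8, rescaling $z$, and using that $\chi$ is nondecreasing, we obtain
$$\mathbb P(Y\ge z)\le A_1\,\chi(z)^2/z^2\qquad\text{for all }z>0. \tag{9}$$

**Bounding $\chi$.** By Equations 6 and 7,
$$(1-\sigma)\operatorname{Var}(\log\Phi)\le\tfrac12\mathbb Ew^2\le\mathbb E\cosh w-1\le b-1 .$$
Also, $\mathbb E\Phi\ge\kappa_0/2$ implies $\mathbb P(\Phi\ge\kappa_0/4)\ge\kappa_0/4$. Chebyshev's inequality therefore gives $\mathbb E\log Y\le A_2$. For $z>1$, Markov's inequality gives
$$\chi(z)\le\sqrt z+z\,\mathbb P(Y\ge\sqrt z)\le\sqrt z+2A_2z/\log z .$$
So there is a constant $z_0$ with $\chi(z_0)\le z_0/(2A_1)$.

Since $\chi'(z)=\mathbb P(Y>z)$ almost everywhere, Equation 9 implies $(1/\chi)'\ge-A_1/z^2$. Integrating from $z_0$ shows that $\chi\le z_0/A_1$ everywhere. Applying Equation 9 once more,
$$\mathbb P(\psi\le u)\le2\,\mathbb P(Y\ge u^{-a})\le\frac{2z_0^2}{A_1}\,u^{2a}. \qquad ■$$

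## Appendix D. Proof of the Upper Bounds in Theorem 3

Assume $1+r\tau\ge0$. The *margin* of $Wf$ at $x$ is $[Wf(x)]_{y(x)}-\max_{c\ne y(x)}[Wf(x)]_c$.

**Reduction to finite instances.** For finite instances, we will find $W$ with $\|W\|_{\rm op}\le1$ and bound the probability that its margin is below a fixed positive level. Each bound is a continuous nondecreasing function of $\Delta(f)$.

Such bounds extend to all instances. Round $f$ to a finite $\varepsilon$-net of the sphere, obtaining $f_\varepsilon$, and replace each view by $(f_\varepsilon(x),y(x))$. The resulting finite instance is $\gamma$-connected, and its optimal loss is at least the original one. The excess loss of $f_\varepsilon$ on it is therefore at most $\Delta(f)+o(1)$. Replacing $f_\varepsilon$ by $f$ changes margins by at most $\sqrt2\,\varepsilon$. Letting $\varepsilon\to0$ gives the same bound for $\operatorname{err}(f)$.

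From now on, $\mathcal X$ is finite and $\Delta=\Delta(f)$. Let $f^*$ be the orthogonal sum of minimizers of the classes. Let $\phi_c$ and $\kappa_c$ be given by Lemma 5 for class $c$, with $\phi_c$ extended by zero. Write $\phi=\sum_c\phi_c$ and $\boldsymbol\phi=(\phi_1,\dots,\phi_C)$.

**Lemma 8 (Approximate scores)** *There is a matrix $W$ with $\|W\|_{\rm op}\le1$ such that $h=Wf-\boldsymbol\phi$ satisfies*
$$\langle h,Qh\rangle\le\frac{4\Delta}{r\kappa_0^2},\qquad\langle h,Nh\rangle\le\frac\Delta2 .$$

**Proof** Let $R=Q^{1/2}(K_f-K^*)Q^{1/2}$. By Equation 2, $\|R\|_{\rm HS}^2\le C\Delta/r$. The functions $g_c=\sqrt{C/\kappa_c}\,Q^{1/2}\phi_c$ are orthonormal.

Let $W_0$ have rows $C\,\mathbb E[f\,Q\phi_c]/\kappa_c$, so that $[W_0f]_c=K_fQ\phi_c/\kappa_c$. Since $K^*Q\phi_c=\kappa_c\phi_c$,
$$Q^{1/2}\big([W_0f]_c-\phi_c\big)=\frac{Rg_c}{\sqrt{C\kappa_c}},\qquad [W_0W_0^\top-I]_{cc'}=\frac{\langle g_c,Rg_{c'}\rangle}{\sqrt{\kappa_c\kappa_{c'}}} .$$
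Hence
$$\|Q^{1/2}(W_0f-\boldsymbol\phi)\|^2\le\frac{\Delta}{r\kappa_0},\qquad\|W_0W_0^\top-I\|_F^2\le\frac{C\Delta}{r\kappa_0^2}. \tag{10}$$

Obtain $P$ from $W_0W_0^\top$ by applying $z\mapsto\max(1,z)^{-1/2}$ to its eigenvalues, and put $W=PW_0$. Then $P$ and $W$ have operator norm at most one, and $\|P-I\|_F\le\|W_0W_0^\top-I\|_F$. We have
$$h=P(W_0f-\boldsymbol\phi)+(P-I)\boldsymbol\phi,\qquad\|Q^{1/2}(P-I)\boldsymbol\phi\|^2\le\|P-I\|_F^2/C .$$
The first claim follows from Equation 10. For the second, $N\boldsymbol\phi=0$ gives
$$\langle h,Nh\rangle=\langle Wf,NWf\rangle\le\langle f,Nf\rangle\le\Delta/2. \qquad ■$$

**A margin bound.** Put $\psi=T\phi$. Fix $\eta,t>0$, and let $\mathcal G$ be a union of classes on which $1+r\kappa_c\tau\ge\eta$ and $\psi\le(1+t)\phi$. Below, $A$ denotes constants depending only on $r,\tau,\gamma,\eta,t$. We claim that
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,(\psi/\phi)\,\|h(x)\|^2\big]\le A\Delta. \tag{11}$$
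For $\tau>-1$, this follows from Lemma 8 and $Q\succeq\min(1,1+\tau)I$. For $\tau=-1$, we have $Q=T$ and $1-U\preceq N+Q$. Equation 3 gives $1-U=(1-r\kappa_c)\psi/\phi\ge0$ on every class, so Lemma 8 again proves the claim.

Consider a view in $\mathcal G$ with $\psi>u$. If $\|h(x)\|<\phi/2$, its margin is at least $\phi-\sqrt2\|h(x)\|>u/(4+4t)$. Otherwise, the integrand in Equation 11 is at least $u^2/(4+4t)$. Therefore
$$\mathbb P\Big(x\in\mathcal G,\ \text{margin}\le\frac u{4+4t}\Big)\le\mathbb P(x\in\mathcal G,\ \psi\le u)+\frac{A\Delta}{u^2}. \tag{12}$$
On each class in $\mathcal G$, we have $T\psi\le(1+t)\psi$ and $\mathbb E_c\psi\ge\kappa_0$. By Lemma 6, the first term on the right is at most $Au^{2a}$.

**Case (a).** On one class, $f^*\equiv1$ has the certificate $U=r$. Indeed, $N$ vanishes on constants and equals $L-r\succeq0$ on functions with mean zero. Thus $\phi=\psi=1$. Equation 12 with $\mathcal G=\mathcal X$ and $u=1/2$ gives $\operatorname{err}(f)\le A\Delta$.

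**Case (b).** Since $\kappa_c\le1$, Equation 3 allows $\mathcal G=\mathcal X$, $\eta=\min(1,1+r\tau)$ and $t=r/(1+r\tau)$. Hence $\operatorname{err}(f)\le A(u^{2a}+\Delta/u^2)$ for every $u>0$. Optimizing over $u$ gives the exponent $a/(a+1)=\omega(0)/\omega(t)$.

**Case (c).** Here $1+r\kappa_c\tau=1-\kappa_c$. Fix $\eta>0$, and let $\mathcal G$ consist of the classes with $\kappa_c\le1-\eta$. Equation 12 applies with $t=r/\eta$.

On any other class, $1-[Wf]_c$ is nonnegative and has mean at most $\eta+|\mathbb E_ch_c|$. Since $Q$ is positive semidefinite and fixes the class indicators,
$$\frac1C\sum_c(\mathbb E_ch_c)^2\le\langle h,Qh\rangle .$$
If $[Wf(x)]_{y(x)}>3/4$, the margin exceeds $0.08$, because $\|Wf(x)\|\le1$. Markov's inequality therefore gives
$$\mathcal E(\delta)\le A\big(u^{2a}+\delta/u^2+\sqrt\delta\big)+4\eta .$$
Letting $\delta\to0$, then $u\to0$, then $\eta\to0$ proves consistency. ■

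## Appendix E. Proof of the Lower Bounds in Theorem 3(a)–(c)

Each construction describes one class. We take $C$ copies and represent them in orthogonal subspaces, which preserves optimality by Lemma 4.

A view of class $C$ is classified correctly only if $[Wf]_C>[Wf]_1$. Hence, **if a positive combination of the features of some views in this class is zero, at least one of those views is misclassified.**

For (a), take two views with probabilities $1-\varepsilon$ and $\varepsilon\le1/2$, independent of the anchor. Map them to $+1$ and $-1$. The error is at least $\varepsilon/C$, while $\Delta=O(\varepsilon)$ by Equation 4. So the exponent is at most one.

For (b) and (c), assume $r>\gamma$ and $1+r\tau\ge0$. Both conditions hold in (c), where $r\ge1$.

**The instance.** Put
$$p=\frac{1-\sqrt\gamma}2,\qquad q=1-p,\qquad\rho=(p/q)^2=e^{-4\omega(0)} .$$
The parameters $D\ge2$ and $\mu\in(0,1)$ are chosen later. The views are a hub $o$ at level $0$, and points $(i,j)$ on legs $i\in[D]$ at levels $j\ge1$. We identify $(i,0)$ with $o$.

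One anchor has mass $1-\mu$ and always produces $o$. For each $i\in[D]$ and $j\ge0$, an anchor of mass $\mu(1-\rho)\rho^j/D$ produces $(i,j)$ with probability $q$ and $(i,j+1)$ with probability $p$.

Level $j\ge1$ then has mass $m_j=\mu(1-\rho)\rho^{j-1}p/q$, and along each leg
$$(Tg)_j=q^2g_{j-1}+2pq\,g_j+p^2g_{j+1}. \tag{13}$$
Since $p^2m_j=q^2m_{j+1}=pq\sqrt{m_jm_{j+1}}$, the Cauchy–Schwarz inequality gives $\langle g,Tg\rangle\le4pq\|g\|^2$ when $g(o)=0$. Equivalently,
$$\langle g,Lg\rangle\ge\gamma\|g\|^2\qquad\text{if }g(o)=0. \tag{14}$$
Applying this to $g-g(o)$ shows that the instance is $\gamma$-connected.

**The profile along a leg.** For angles $\theta_j$, write $\mathsf c_j=\cos\theta_j$ and $\mathsf s_j=\sin\theta_j$. We also regard $\mathsf c$ and $\mathsf s$ as functions of a view through its level. Fix $k_0\in(\gamma,r)$.

**Lemma 9 (Profile)** *There is $\varepsilon_0>0$ such that, for each $k\in[k_0,r)$, some nondecreasing sequence $\theta_j\in[0,\pi/2)$ with $\theta_0=0$ and $\theta_1\ge\varepsilon_0$ satisfies*
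$$k+(1+k\tau)\frac{(L\mathsf c)_j}{\mathsf c_j}=\frac{(L\mathsf s)_j}{\mathsf s_j}\qquad(j\ge1). \tag{15}$$
*With $t_k=k/(1+k\tau)$, it also satisfies $\mathsf c_n\le e^{-2(\omega(t_k)-\omega(0))n+o(n)}$. The sequence does not depend on $\mu$ or $D$.*

**Proof** Note that $1+k\tau>0$. After clearing denominators, Equation 15 becomes
$$F_j(\theta):=\mathsf c_j(T\mathsf s)_j-(1+k\tau)\mathsf s_j(T\mathsf c)_j+k(1+\tau)\mathsf s_j\mathsf c_j=0 .$$
For angles in $[0,\pi/2]$, the function $F_j$ is nondecreasing in $\theta_{j-1}$ and $\theta_{j+1}$. If all three angles equal $\vartheta$, its value is $k\sin\vartheta\cos\vartheta$.

For small $\eta>0$, the map given by $\Psi(\theta)_0=0$ and $\Psi(\theta)_j=\theta_j+\eta F_j(\theta)$ is therefore order-preserving. It keeps angles in $[0,\pi/2]$ and maps nondecreasing sequences to nondecreasing sequences. Its iterates from $(0,\pi/2,\pi/2,\dots)$ decrease to a nondecreasing solution $\theta$ of $F=0$.

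To see that $\theta$ is nonzero, choose $\ell\ge2$ with $2pq(1+\cos(\pi/\ell))>1-k_0$. Let $g_j=(q/p)^j\sin(\pi j/\ell)$ for $j\le\ell$, and $g_j=0$ otherwise. For $0<j<\ell$,
$$F_j(\varepsilon g)=\varepsilon\big(2pq(1+\cos(\pi/\ell))-1+k\big)g_j+O(\varepsilon^2).$$
This is positive for a small $\varepsilon$ independent of $k$. For $j\ge\ell$, $F_j(\varepsilon g)\ge0$. All iterates thus remain above $\varepsilon g$, and $\theta_1\ge\varepsilon g_1=:\varepsilon_0$.

The limit of $\theta_j$ is a positive zero of $\sin\vartheta\cos\vartheta$, so it equals $\pi/2$. This value is never attained, since the first index attaining it would have $F_j=-(1+k\tau)(T\mathsf c)_j<0$.

Finally, $(L\mathsf s)_j/\mathsf s_j\to0$, so $(T\mathsf c)_j/\mathsf c_j\to1+t_k$. The ratios $\xi_j=\mathsf c_j/\mathsf c_{j-1}\in(0,1]$ satisfy
$$q^2/\xi_j=1+t_k-2pq-p^2\xi_{j+1}+o(1).$$
Taking the lower limit on both sides shows that $\xi=\limsup\xi_j$ solves $q^2/\xi+2pq+p^2\xi=1+t_k$. The roots are $e^{2(\omega(0)\pm\omega(t_k))}$, and only the smaller one is at most $1$. ■

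**The candidate minimizer.** Let $u_1,\dots,u_D\in\mathbb R^{D-1}$ be the unit vectors of a regular simplex, so that $\sum_iu_i=0$ and $D^{-1}\sum_iu_iu_i^\top=I/(D-1)$. Define
$$f^*(i,j)=(\mathsf c_j,\mathsf s_ju_i),\qquad U_0=k+(1+k\tau)\,L\mathsf c/\mathsf c .$$
On the legs, $U_0=L\mathsf s/\mathsf s$. At the hub, $0\le L\mathsf c\le1$. Hence $U_0$ is bounded uniformly in $\mu$ and $D$.

Moreover, $U_0\ge0$. Otherwise $L\mathsf c$ and $L\mathsf s$ would both be negative at some view of a leg, contradicting $\mathsf cL\mathsf c+\mathsf sL\mathsf s\ge0$. As in Appendix B, it follows that $Q\mathsf c\ge0$.

By symmetry, $S_\tau(f^*)=\operatorname{diag}(\kappa_1,\kappa_2,\dots,\kappa_2)$, where
$$1-\kappa_1=\langle1-\mathsf c,Q\mathsf c\rangle+\mathbb E[1-\mathsf c]=:\mu B_1,\qquad(D-1)\kappa_2=\langle\mathsf s,Q\mathsf s\rangle=:\mu B_2 .$$
These are sums over the levels $j\ge1$, so $B_1$ and $B_2$ do not depend on $\mu$ or $D$. We have $B_2>0$ because $Q\succeq T$, and
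$$B_1\ge(1-\rho)(p/q)(1-\cos\varepsilon_0).$$
For any fixed $k$ sufficiently close to $r$, we may therefore set
$$\mu=\frac{1-k/r}{B_1+(1+k\tau)B_2/(D-1)}\in(0,1).$$
This choice gives $r\kappa_1=k+(1+k\tau)r\kappa_2$. As $D\to\infty$, $\mu$ has a positive limit and $\kappa_2\to0$.

Put
$$U=r\kappa_2+(1+r\kappa_2\tau)U_0,\qquad H=U-L .$$
Using Equation 15 and $1+r\kappa_1\tau=(1+k\tau)(1+r\kappa_2\tau)$, we obtain
$$Hf_1^*=r\kappa_1Qf_1^*,\qquad Hf_l^*=r\kappa_2Qf_l^*\quad(l\ge2). \tag{16}$$
At the hub, the second identity holds because $\sum_iu_i=0$. Thus $N=-H+rQK^*Q$ annihilates every coordinate of $f^*$.

**Verification of the certificate.** For large $D$, we construct a subspace $\mathcal V$ of codimension $D$ on which $H$ is negative semidefinite.

Let $H_0=U_0-L$. Let $\mathcal V_0$ consist of the functions vanishing at levels $0$ and $1$; it has codimension $D+1$. Write $g\in\mathcal V_0$ as $g=\mathsf sh$ with $h\in\mathcal V_0$. Since $H_0\mathsf s=0$ on the legs, the standard ground-state identity and Equation 14 give
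$$-\langle g,H_0g\rangle=\tfrac12\mathbb E\big[\mathsf s(x)\mathsf s(x^+)(h(x)-h(x^+))^2\big]\ge\mathsf s_1^2\langle h,Lh\rangle\ge\mathsf s_1^2\gamma\|g\|^2 .$$
Here pairs involving the hub contribute zero, because $h$ vanishes at levels $0$ and $1$.

Next, let $z=\mathsf s-\eta\mathbf 1_o$. The function $H_0z$ is supported on levels $0$ and $1$, so it is orthogonal to $\mathcal V_0$. Also,
$$\langle z,H_0z\rangle\le-2\eta q^2m_1\mathsf s_1+\eta^2\|U_0\|_\infty .$$
For a small fixed $\eta>0$, this is below a negative constant for all large $D$, while $\|z\|\le1$. Hence $\langle g,H_0g\rangle\le-\varepsilon_1\|g\|^2$ on $\mathcal V=\mathcal V_0\oplus\mathbb Rz$, with $\varepsilon_1>0$ independent of $D$. Since $\|H-H_0\|=O(\kappa_2)\to0$, we can fix $D$ such that $H$ is negative semidefinite on $\mathcal V$.

By Equation 16, $H$ is positive definite on the $D$-dimensional span $\mathcal F$ of the coordinates of $f^*$. Decompose any function as $g=g_1+g_2$, with $g_1\in\mathcal F$ and $g_2$ orthogonal to $H\mathcal F$. If $\langle g_2,Hg_2\rangle>0$, then $H$ is positive definite on a subspace of dimension $D+1$. Such a subspace meets $\mathcal V$ nontrivially, which is impossible. Therefore
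$$\langle g,Ng\rangle=\langle g_2,Ng_2\rangle\ge-\langle g_2,Hg_2\rangle\ge0,$$
and $f^*$ is a minimizer.

**Nearly optimal representations with large error.** Let $f_n$ agree with $f^*$ below level $n$, and set $f_n(i,j)=(0,u_i)$ for $j\ge n$. The features at level $n$ sum to zero, so
$$\operatorname{err}(f_n)\ge\frac{m_n}{CD}=\Omega\big(e^{-4\omega(0)n}\big).$$
On the other hand, $\|f_n-f^*\|^2\le2\mathsf c_n^2\sum_{j\ge n}m_j$. Equation 4 and Lemma 9 give
$$\Delta(f_n)\le e^{-4\omega(t_k)n+o(n)} .$$
The transfer exponent is therefore at most $\omega(0)/\omega(t_k)$. As $k\uparrow r$, $t_k$ tends to $r/(1+r\tau)$ in case (b) and to infinity in case (c). This proves both lower bounds. ■

## Appendix F. Proof of Theorem 3(d)

Put $s=-\tau\in(0,1]$, so that $rs>1$. Fix $D>4r^2+1$ and a small $p\in(0,1-\gamma]$. A class has $D$ equally likely anchors. Anchor $i$ produces a common hub with probability $1-p$ and its own leaf with probability $p$. Since $\operatorname{Var}(\mathbb E[g\mid\bar x])\le p\operatorname{Var}g$, the class is $\gamma$-connected.

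By convexity, some minimizer has a Gram matrix that is invariant under permutations of the leaves. For an invariant representation, let $e$ be the feature of the hub, let $\ell_i$ be the features of the leaves, and let $v$ be their mean. Put $z=e^\top v$ and $\nu=\|v\|^2$. Invariance gives $e^\top\ell_i=z$ and $v^\top\ell_i=\nu$. The feasible pairs are exactly those with $z^2\le\nu\le1$.

With $b=sp(1-p)$, $a=1-p-b$ and $w=p-b$,
$$S_\tau=a\,ee^\top+b\,(ev^\top+ve^\top)+\frac wD\sum_i\ell_i\ell_i^\top,$$
$$\|S_\tau\|_F^2=a^2+4abz+2awz^2+2b^2(z^2+\nu)+4bwz\nu+w^2\Big(\nu^2+\frac{(1-\nu)^2}{D-1}\Big).$$
The invariance term equals $-4p(1-p)z$ plus a constant. Uniformly in $(z,\nu)$, the loss is therefore a constant plus $p\,g(z)+O(p^2)$, where
$$g(z)=4(rs-1)z+2r(1-s)z^2 .$$
The unique minimizer $z^*$ of $g$ on $[-1,1]$ is negative. It satisfies $g'(z^*)\ge0$, that is, $s+(1-s)z^*\ge1/r$. For small $p$, an invariant minimizer of the loss thus has $z<0$ and $b+wz\ge p/(2r)$.

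For this $z$ and all $\nu\in[z^2,1]$,
$$\partial_\nu\|S_\tau\|_F^2\ge2(b+wz)^2-\frac{2p^2}{D-1}>0 .$$
The minimizer must therefore have $\nu=z^2$, which means $v=ze$. Then $D^{-1}\sum_i\ell_i+|z|e=0$. By the observation at the start of Appendix E, the orthogonal sum of $C$ copies is an exact minimizer with error at least $\min(p/D,1-p)/C$. ■

## Appendix G. Proof of Proposition 7

First let $\mathcal X$ be finite, and use the notation of Appendix D. Put $\bar\phi_c=\mathbb E_c\phi_c\ge\kappa_0$. For $\tau\ge0$, Lemma 5 and connectivity give
$$\bar\phi_c\ge\kappa_c\ge\bar\phi_c^{\,2}+(1+\tau\gamma)\operatorname{Var}_c\phi_c .$$
Hence
$$\mathbb E_c\big(\phi_c/\bar\phi_c-1\big)^2\le\frac{1/\kappa_0-1}{1+\tau\gamma}=\frac r{\gamma(1+\tau\gamma)} .$$

Let $\Lambda=\operatorname{diag}(1/\bar\phi_c)$ and use the classifier $\Lambda W_0$. Since $Q\succeq I$, Equation 10 gives
$$\|\Lambda W_0f-\Lambda\boldsymbol\phi\|^2\le\frac{\Delta}{r\kappa_0^3}.$$
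The triangle inequality proves the claim.

Equation 10 also bounds $\|\Lambda W_0\|_{\rm op}$ uniformly along the finite approximations of Appendix D. The inequality therefore extends to arbitrary instances. ■
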